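# Boundedly Many Recruits Let a Small Rushing Coalition Force an Outcome against Independently Randomizing Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiplayer games with temporal goals, a leader who may change her coalition can outperform one who may not. We study how much change she needs. We consider concurrent games with deterministic transitions, in which $N$ players follow known default strategies that randomize independently given the public history. The leader recruits only between rounds, and her coalition is *rushing*: it moves after seeing the other actions of the round. In such games, a fixed coalition of linear size can be unable to force any outcome. We prove three results. First, for every $\delta\in(0,1]$, a coalition with $\delta N$ founders and $e^{O(1/\delta)}$ recruits in the entire play can force some one of $m$ outcomes with probability $1-\varepsilon$. The constant depends only on $m$ and $\varepsilon$, and not on the number of players, rounds, or actions. In particular, $O(N/\log N)$ members in total suffice. Second, if the nonzero default action probabilities are bounded below, the leader can choose any goal whose default probability is bounded below. Third, $e^{\Omega(1/\sqrt\delta)}$ recruits can be necessary.

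## 1 Introduction

When many self-interested agents share an environment, the result often depends on how each of them chooses among equally acceptable actions. For example, warehouse robots may break ties between routes at random, and their combined choices decide which orders ship first. A dispatcher who coordinates some of the robots can influence that decision, and she can enlist more of them as the shift unfolds. Two questions arise. How large must her coalition be? And how often must it change?

Yilmaz, Kulkarni, and Topcu [2025] study a leader who selects a partner in each round of a deterministic game on a graph with preferences over temporal goals. They exhibit a three-player game in which changing partners is better than keeping one, and they propose stochastic play as a next step. Their example leaves open whether the benefit of dynamic coalitions obeys a general law.

Fixed coalitions facing randomizing players have been studied as *collective coin flipping* [Ben-Or and Linial, 1985]. In one round of fair bits, $O(N/\log N)$ players can force an outcome [Kahn et al., 1988], and $\Omega(N/\log^2N)$ can be necessary [Ajtai and Linial, 1993]. For one round with arbitrary action sets, Chattopadhyay and Gurumukhani [2026] recently obtained the first sublinear bound, $O(N/\sqrt{\log N})$; see also [Friedgut, 2026]. With short messages, sublinear bounds extend to roughly $\log^*N$ rounds [Russell et al., 2002; Filmus et al., 2019; Chattopadhyay et al., 2025]. They fail for longer games, where the players can elect a small committee and let it decide [Feige, 1999; Russell and Zuckerman, 2001].

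Work on adaptive coalitions allows recruitment *inside* a round, after some of its actions have been revealed [Goldwasser et al., 2015]. With this power, $\tilde O(\sqrt N)$ recruits bias any coin-flipping protocol [Haitner and Karidi-Heller, 2020]. A leader who must name her coalition before each round cannot imitate this attack, as the Ajtai–Linial example shows. To our knowledge, no sublinear bound on the total size of her coalition was known for games of unrestricted length.

We prove such a bound, and we show that almost the whole coalition can be named in advance. Starting with an arbitrarily small fixed fraction of the players, the leader needs only a constant number of further recruits.

There are two difficulties. The first is that a game can react to the coalition. It may detect players who deviate and ignore them from then on, so influence in one round need not be reusable in the next. With unboundedly many rounds, the leader cannot afford even one new member per round.

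The second is that influence is one-sided when actions can be rare. A coalition can easily cause the event that somebody takes a rare action, but it can hardly prevent that event. The direction in which the leader can push may therefore change from round to round, and constant errors cannot be summed over the rounds.

Our contributions, all for rushing coalitions in games without chance moves, are the following.

- **Correlation inequality.** Goals that a small coalition with few recruits cannot prevent must hold together under default play. Their joint probability is at least the product of the probabilities that the coalition cannot remove, up to a small error (Theorem 1).
- **Forcing an outcome.** For fixed $m$ and $\varepsilon$, some one of $m$ outcomes can be forced with probability $1-\varepsilon$ by $\delta N$ founders and $e^{O(1/\delta)}$ recruits, and hence by $O(N/\log N)$ members in total (Theorem 2).
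- **Choosing the outcome.** If every default action has probability at least $\alpha$, then $(2/\alpha)^{O(1/\delta)}$ recruits suffice for any goal of constant default probability (Theorem 3).

Section 5 shows that the number of recruits must grow exponentially in a power of $1/\delta$.

Several ingredients are borrowed. Monotone rearrangement and binary expansion follow Bourgain et al. [1992], and the Fourier estimate follows Kahn et al. [1988] and Talagrand [1994]. Combining random players with a few influential ones is due to Russell et al. [2002]. One-sided influence is central in [Chattopadhyay and Gurumukhani, 2026]. We claim no novelty for the one-round case. The main new step is Proposition 1, which limits how much a game can react to a random coalition over an entire play.

## 2 Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$. Let $f$ be a real function on a product of $N$ finite probability spaces with full support. For $J\subseteq[N]$, let $\min_J f(x)$ be the minimum of $f(z)$ over all $z$ that agree with $x$ outside $J$, and define $\max_J f$ likewise. The *downward influence* and the *oscillation* of coordinate $i$ are
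$$\ell_i(f)=\mathbb E\,[f-\min\nolimits_{\{i\}} f],\qquad o_i(f)=\mathbb E\,[\max\nolimits_{\{i\}} f-\min\nolimits_{\{i\}} f].$$
Both are convex in $f$.

### 2.1 Multiplayer Games on Graphs

In each round, players $1,\dots,N$ choose actions, and the joint action determines the next state. A *history* $h$ is a finite sequence of joint actions and is public. A *play* is an infinite such sequence. Its prefix of length $t$ is $h_t$, so $h_0$ is the empty history.

A *default profile* gives each player $i$, at each history $h$, a distribution with finite support $A_i(h)$. The players draw independently given $h$. We discard actions outside these supports. We write $\mathbb E_x$ for the expectation over the default joint action $x$ at $h$, and $\mathbb P$ for the law of the default play.

Only the tree of histories and its distributions will matter. We call any such tree a *game*, so the state space may be infinite. A finite horizon is modeled by singleton action sets after the last round. For a nonnegative function $a$ on histories, its expected total along the default play is
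$$\mathsf{Tot}(a)=\sum_{t\ge0}\mathbb E\,[a(h_t)].$$

### 2.2 Temporal Goals and Preferences

A *goal* is a Borel set of plays. This includes every goal given by an LTL formula over state labels. A set of *outcomes* is a partition of the plays into goals $O_1,\dots,O_m$. For instance, a finite set $\Phi$ of formulas defines at most $2^{|\Phi|}$ outcomes, according to which formulas hold. Each player's preference is a preorder on the outcomes.

### 2.3 Rearrangement and Fourier Weight

A *step function* on $[0,1)^N$ is constant on the boxes of a finite grid of half-open intervals. We identify a function of the joint action with a step function, by giving each action an interval whose length is its probability.

To *sort* a step function in direction $i$, replace it on each line parallel to axis $i$ by the nondecreasing right-continuous function with the same distribution. Let $f^*$ be the result of sorting $f$ in directions $1,\dots,N$ in turn.

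**Lemma 1.** *Let $f,g$ be step functions.*

- *(a) $f^*$ is a step function, is nondecreasing in every coordinate, and has the same distribution as $f$.*
- *(b) If $f\le g+c$ for a constant $c$, then $f^*\le g^*+c$.*
- *(c) $\ell_i(f^*)\le\ell_i(f)$ and $o_i(f^*)\le o_i(f)$.*
- *(d) $\int\psi(f^*-g^*)\le\int\psi(f-g)$ for every convex $\psi$.*
- *(e) $\int f^*(y)\,g^*(\mathbf 1-y)\,dy\le\int fg\le\int f^*g^*$.*

We generate a uniform point $y$ from independent fair bits, using different bits for the two halves of each interval. Coordinate $i$ has a bit $b_i$ and two uniform numbers $u_i,v_i\in[0,1]$, given by their binary digits. Set
$$y_i=\begin{cases}v_i/2&\text{if }b_i=0,\\ (1+u_i)/2&\text{if }b_i=1.\end{cases}$$
Let $B_i$ be the set of all bits of coordinate $i$. Let $L_i\subset B_i$ consist of $b_i$ and the digits of $v_i$, and put $L=\bigcup_iL_i$.

A step function $G$ is now a function of countably many fair bits. It has Fourier–Walsh coefficients $\hat G(T)$, indexed by finite sets $T$ of bits. For a set $\Lambda$ of bits, define
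$$\mathcal W_\Lambda(G)=\sum_{T\neq\emptyset}\frac{|T\cap\Lambda|}{|T|}\,\hat G(T)^2.$$
Thus $\mathcal W_L=\sum_i\mathcal W_{L_i}$ and $\operatorname{Var}=\sum_i\mathcal W_{B_i}$.

**Lemma 2.** *Let $G$ be a nondecreasing step function with values in $[0,1]$. Suppose that $\ell_i(G)\le\lambda\le\lambda_0$, where $0<\lambda_0<1$. Then*
$$\mathcal W_{L_i}(G)\le\frac{12\lambda}{\ln(1/\lambda_0)}.$$
*If also $o_i(G)\le\lambda/\alpha$ with $\alpha\in(0,1]$, then*
$$\mathcal W_{B_i}(G)\le\frac{6\,(4+\log_2(1/\alpha))\,\lambda}{\ln(1/\lambda_0)}.$$

**Lemma 3.** *For step functions $G,G'$,*
$$\int G(y)G'(\mathbf 1-y)\,dy\ \ge\ \int G\int G'-\sqrt{2\mathcal W_L(G)\operatorname{Var}G'}-\sqrt{2\mathcal W_L(G')\operatorname{Var}G}.$$

The appendix proves Lemmas 1–3, as well as Lemmas 4 and 6 below.

## 3 Problem Formulation

A leader knows the default profile and directs a coalition of the $N$ players. If she has moves of her own, we fix a deterministic strategy for them and treat it as part of the game.

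**Definition 1.** A *leader strategy* starts with a coalition of *founders*. At each history $h$, three things happen in order.

1. The leader may add players, called *recruits*, to the coalition.
2. The non-members draw their default actions.
3. The leader sees these actions and selects an action in $A_i(h)$ for every member $i$.

She may use a private random seed. A *$(\delta,k)$-strategy* has at most $\delta N$ founders and makes at most $k$ recruits on every play.

A $(\delta,k)$-strategy changes its coalition at most $k$ times. Members are only asked to take actions that they might have taken anyway. Hence every worst-case guarantee that a player's default strategy provides surely is preserved, whatever that player's preference. This is the kind of acceptance condition used by Yilmaz et al. [2025]. We do not claim that members gain in expectation.

Our model departs from theirs by allowing coalitions larger than pairs and by letting members move last. Section 5 shows that both changes are needed.

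**Definition 2.** The *unavoidable probability* $\pi_{\delta,k}(E)$ of a goal $E$ is the infimum of its probability over all $(\delta,k)$-strategies.

Fixing the seed shows that deterministic strategies give the same infimum.

**Problem 1.** Given $m$, $\varepsilon$, and $\delta$, is there a number $k$ such that, in every game with $m$ outcomes, some $(\delta,k)$-strategy produces one outcome with probability at least $1-\varepsilon$? How large must $k$ be?

## 4 Main Results

The theorems apply to all games of Section 2.1 and to the strategies of Definition 1.

**Theorem 1.** *For every $m\ge2$ and $\eta\in(0,1)$ there is a constant $C$ such that the following holds. In every game, for all goals $E_1,\dots,E_m$, all $\delta\in(0,1]$, and $k=e^{C/\delta}$,*
$$\prod_{j=1}^m\pi_{\delta,k}(E_j)\ \le\ \mathbb P(E_1\cap\dots\cap E_m)+\eta.$$

**Theorem 2.** *For every $m\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. In every game with $m$ outcomes and for every $\delta\in(0,1]$, some $(\delta,e^{C/\delta})$-strategy produces one of the outcomes with probability at least $1-\varepsilon$. In particular, for $N\ge2$, at most $2CN/\ln N$ founders and $\sqrt N$ recruits suffice.*

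**Theorem 3.** *For all $\rho,\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. Suppose that every action in every $A_i(h)$ has default probability at least $\alpha>0$, and let $O$ be a goal with $\mathbb P(O)\ge\rho$. Then for every $\delta\in(0,1]$, some $(\delta,(2/\alpha)^{C/\delta})$-strategy achieves $O$ with probability at least $1-\varepsilon$.*

In Theorem 3, $O$ may be the set of outcomes that the leader prefers to a given one.

The proofs put a price on recruits and follow the resulting values along the default play. Throughout Sections 4.1–4.3, fix a goal $E$ and parameters
$$\beta\in(0,\tfrac16],\qquad K\ge60,\qquad \tau=\tfrac12e^{-K/\beta}.$$

### 4.1 Value of a Coalition

**Definition 3.** The *value* $q_S(h)$ is the infimum of
$$\Pr(E)+\tau^2\cdot(\text{expected number of recruits})$$
over all leader strategies that start at history $h$ with founders $S$. We write $q_S^h(x)=q_S(hx)$.

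**Lemma 4.** *For all $h$, $S$, and $i$:*

- *(a) $0\le q_S(h)\le\mathbb P(E\mid h)$.*
- *(b) $0\le q_S(h)-q_{S\cup\{i\}}(h)\le\tau^2$.*
- *(c) $q_S(h)\le\tau^2|H|+\mathbb E_x\min_{R\cup H}q_S^h$ for all $R\subseteq S$ and $H\subseteq[N]$.*

Taking $R=H=\emptyset$ shows that $q_S(h_t)$ is a submartingale under $\mathbb P$. Its drift is
$$D_S(h)=\mathbb E_x\,q_S(hx)-q_S(h)\ge0.$$

We next choose two nested sets at random. Draw $r\in[0,\beta]$, $s\in[2\beta,3\beta]$, and $U_1,\dots,U_N\in[0,1]$, all uniformly and independently. Put
$$R=\{i:U_i\le r\},\qquad S=\{i:U_i\le s\}.$$
These draws are independent of the default play, and $\mathbf E$ denotes expectation over them. Let $\bar q(h)=\mathbf E\,q_S(h)$ and $D(h)=\mathbf E\,D_S(h)$.

For each history $h$, fix a set $H=H(h)$ that minimizes
$$\tau|H|+\mathbf E\,\mathbb E_x\min\nolimits_{R\cup H}q_S^h.\tag{1}$$
This set collects the influential players of the round. It does not depend on the realization of $(R,S)$. Suppressing $h$ from the notation, define
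$$F_{R,S}=\min\nolimits_{R\cup H}q_S^h,\qquad G_{R,S}=(F_{R,S})^*,$$
$$\bar F=\mathbf E\,F_{R,S},\qquad \bar G=\mathbf E\,G_{R,S},\qquad \bar G_i=\mathbf E\,G_{R,S\cup\{i\}},$$
$$\lambda_i=\mathbf E\,\ell_i(F_{R,S\cup\{i\}}),\qquad V=\mathbf E\,\mathbb E_x\big(F_{R,S}(x)-q_S(h)\big)^2.$$

**Lemma 5.** *At every history $h$:*

- *(a) $0\le\bar F(x)\le\bar q(hx)$ and $\mathbb E_x\bar F\ge\bar q(h)-2\tau D$.*
- *(b) $\mathbf E\,\mathbb E_x[q_S^h-F_{R,S}]\le2D$.*
- *(c) $\lambda_i\le2\tau$ for all $i$, and $\sum_i\lambda_i\le2D/\beta$.*

*Moreover, $\mathsf{Tot}(D)\le1$ and $\mathsf{Tot}(V)\le6$.*

*Proof.* Lemma 4(c) gives $\mathbb E_x\bar F\ge\bar q(h)-\tau^2|H|$. Comparing $H$ with $\emptyset$ in (1) gives $\tau|H|+\mathbb E_x\bar F\le\bar q(h)+D$. Hence $(\tau-\tau^2)|H|\le D$, and so
$$\tau^2|H|\le2\tau D\le D.$$
Together with $0\le F_{R,S}\le q_S^h$, this proves (a) and (b).

Comparing $H$ with $H\cup\{i\}$ in (1) gives $\mathbf E\,\ell_i(F_{R,S})\le\tau$. By Lemma 4(b), $0\le F_{R,S}-F_{R,S\cup\{i\}}\le\tau^2$. Therefore $\lambda_i\le\tau+\tau^2\le2\tau$.

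To bound the sum, let $J(r,s)=\mathbf E[\mathbb E_xF_{R,S}\mid r,s]$. Each player lies in $R$, in $S\setminus R$, or outside $S$, with probabilities $r$, $s-r$, and $1-s$. Differentiating this product distribution gives
$$-\partial_rJ=\sum_i\mathbf E\big[\ell_i(F_{R\setminus\{i\},S\cup\{i\}})\,\big|\, r,s\big]\ \ge\ \sum_i\mathbf E\big[\ell_i(F_{R,S\cup\{i\}})\,\big|\, r,s\big].$$
The inequality holds because the last influence is zero when $i\in R$. Now $J(0,s)\le\mathbf E[\mathbb E_xq_S^h\mid s]$, while $J(\beta,s)\ge\mathbf E[q_S(h)\mid s]-\tau^2|H|$ by Lemma 4(c). Averaging over $r$ and $s$ yields
$$\sum_i\lambda_i\le\frac{D+\tau^2|H|}{\beta}\le\frac{2D}{\beta}.$$

The bound $\mathsf{Tot}(D)\le1$ follows by telescoping. A submartingale $X_t$ with values in $[0,1]$ satisfies $\mathbb E(X_{t+1}-X_t)^2\le\mathbb EX_{t+1}^2-\mathbb EX_t^2$, so its squared increments have expected total at most $1$. Finally,
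$$(F_{R,S}-q_S(h))^2\le2\,(q_S^h-q_S(h))^2+2\,(q_S^h-F_{R,S}).$$
With (b), this gives $\mathsf{Tot}(V)\le2+4=6$. ∎

### 4.2 Comparing Two Random Coalitions

Lemma 5(c) bounds the influence of player $i$ on $\bar G_i$, which describes a coalition that already contains $i$. These are $N$ different functions, and we need one function on which all players have little effect. We show that $\bar G$ is close to all of them, even after summing over players and rounds.

Given $(r,s,R)$, the set $S$ contains each player outside $R$ independently with probability
$$p=\frac{s-r}{1-r}\in[\beta,3\beta].$$
Let $S'$ be a conditionally independent copy of $S$ given $(r,s,R)$. From now on, $\mathbf E$ also averages over $S'$.

**Lemma 6.** *Let $\varphi(R,S)\in[0,1]$ satisfy $0\le\varphi(R,S)-\varphi(R,S\cup\{i\})\le\tau^2$ for all $R\subseteq S$ and all $i$. Then $\mathbf E\,(\varphi(R,S)-\varphi(R,S'))^2\le6\tau^2$.*

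The values of $S$ and $S'$ are thus usually close. The idea of the next proof is that two bounded submartingales must have nearly the same increments for as long as they stay close.

**Proposition 1.** $\ \mathsf{Tot}\big(\sum_i\operatorname{Var}(\bar G_i-\bar G)\big)\le180\sqrt\tau/\beta^2.$

*Proof.* Put $\kappa=\sqrt\tau$ and
$$d(h)=q_S(h)-q_{S'}(h),\qquad Z(y)=G_{R,S}(y)-G_{R,S'}(y)-d(h).$$
For fixed $h$ and $y$, let $\mathcal C$ be the event that both $|d(h)|$ and $|G_{R,S}(y)-G_{R,S'}(y)|$ are at most $\kappa/2$. By Lemmas 4(b) and 1(b), Lemma 6 applies to both differences. Markov's inequality for their squares gives
$$\mathbf E\,\mathbf 1_{\mathcal C^c}\le48\tau.\tag{2}$$
Also, $Z(y)$ is the difference of two conditionally independent copies of $G_{R,S}(y)-q_S(h)$. By Lemma 1(a),
$$\mathsf{Tot}\Big(\int\mathbf E\,Z^2\Big)\le2\,\mathsf{Tot}(V)\le12.\tag{3}$$

**Step 1: the contribution of $\mathcal C$.** Let $\psi_\kappa(u)=u^2$ for $|u|\le\kappa$, and $\psi_\kappa(u)=2\kappa|u|-\kappa^2$ otherwise. This function is convex and $2\kappa$-Lipschitz. For all real $a$ and $u$,
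$$\psi_{2\kappa}(a+u)-\psi_{2\kappa}(a)-\psi_{2\kappa}'(a)\,u\ \ge\ \mathbf 1_{|a|\le\kappa}\,\psi_\kappa(u).\tag{4}$$
Indeed, both sides and their first derivatives vanish at $u=0$, and the second derivative in $u$ of the left side is almost everywhere at least that of the right side.

Apply (4) with $a=d(h)$ and $u=d(hx)-d(h)$, take expectations, and sum along the default play. The first two terms telescope to at most $4\kappa$, since $|d|\le1$. For the linear term, we have $|\psi_{2\kappa}'|\le4\kappa$ and $|\mathbb E_xu|\le D_S+D_{S'}$, so it contributes at most $8\kappa$. Hence
$$\mathsf{Tot}\Big(\mathbf E\big[\mathbf 1_{|d(h)|\le\kappa}\,\mathbb E_x\psi_\kappa(d(hx)-d(h))\big]\Big)\le12\kappa.$$
By Lemma 1(d) and the Lipschitz bound,
$$\begin{aligned}\int\psi_\kappa(Z)&\le\mathbb E_x\psi_\kappa\big(F_{R,S}-F_{R,S'}-d(h)\big)\\&\le\mathbb E_x\psi_\kappa\big(d(hx)-d(h)\big)+2\kappa\,\mathbb E_x\big[(q_S^h-F_{R,S})+(q_{S'}^h-F_{R,S'})\big].\end{aligned}$$
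By Lemma 5(b), the last term has expected total at most $8\kappa$. On $\mathcal C$ we have $|d(h)|\le\kappa$ and $Z^2=\psi_\kappa(Z)$. Therefore
$$\mathsf{Tot}\Big(\int\mathbf E\,[Z^2\mathbf 1_{\mathcal C}]\Big)\le20\sqrt\tau.\tag{5}$$

**Step 2: extracting single players.** Let $\xi_i=(\mathbf 1_{i\in S}-p)/p$ for $i\notin R$, and $\xi_i=0$ for $i\in R$. Conditioning on $(r,s,R)$ shows that every function $\varphi$ satisfies
$$\mathbf E[\xi_i\varphi(R,S)]=\mathbf E[\varphi(R,S\cup\{i\})-\varphi(R,S)],\qquad\mathbf E[\xi_i\varphi(R,S')]=0.$$
Thus $\mathbf E[\xi_iZ(y)]$ differs from $\bar G_i(y)-\bar G(y)$ by a constant that does not depend on $y$. Consequently,
$$\sum_i\operatorname{Var}(\bar G_i-\bar G)\le\int\sum_i\big(\mathbf E[\xi_iZ]\big)^2.\tag{6}$$

Given $(r,s,R)$, the $\xi_i$ are independent with mean zero, second moment at most $1/\beta$, and fourth moment at most $1/\beta^3$. For a fixed unit vector $w$, the sum $\Xi=\sum_iw_i\xi_i$ therefore satisfies
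$$\mathbf E\,\Xi^2\le\beta^{-1},\qquad\mathbf E\,\Xi^4\le3\beta^{-2}+\beta^{-3}\le\beta^{-4}.$$
By (2) and Cauchy–Schwarz, $\mathbf E[\Xi^2\mathbf 1_{\mathcal C^c}]\le7\sqrt\tau/\beta^2$. Splitting $Z$ over $\mathcal C$ and $\mathcal C^c$ and applying Cauchy–Schwarz to each part gives
$$\big(\mathbf E[\Xi Z]\big)^2\le\frac2\beta\,\mathbf E[Z^2\mathbf 1_{\mathcal C}]+\frac{14\sqrt\tau}{\beta^2}\,\mathbf E\,Z^2.$$
The supremum of the left side over $w$ is the integrand in (6). By (3) and (5), the total is at most $40\sqrt\tau/\beta+168\sqrt\tau/\beta^2\le180\sqrt\tau/\beta^2$. ∎

### 4.3 Correlation of Two Goals

**Proposition 2.** *We have $\mathsf{Tot}(\mathcal W_L(\bar G))\le96/K$. If every default action has probability at least $\alpha$, then also*
$$\mathsf{Tot}(\operatorname{Var}\bar G)\le\frac{24\,(6+\log_2(1/\alpha))}{K}.$$

*Proof.* Writing $\bar G=\bar G_i+(\bar G-\bar G_i)$ in each term $\mathcal W_{L_i}(\bar G)$ gives
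$$\mathcal W_L(\bar G)\le2\sum_i\mathcal W_{L_i}(\bar G_i)+2\sum_i\operatorname{Var}(\bar G-\bar G_i).$$
The function $\bar G_i$ is nondecreasing, and $\ell_i(\bar G_i)\le\lambda_i$ by convexity and Lemma 1(c). Apply Lemma 2 with $\lambda_0=2\tau=e^{-K/\beta}$. By Lemma 5(c), the first term on the right has total at most
$$2\cdot12\cdot\frac2\beta\cdot\frac\beta K=\frac{48}K.$$
By Proposition 1 and the inequality $e^{-z}\le2/z^2$, the second term has total at most
$$\frac{360\,e^{-K/(2\beta)}}{\beta^2}\le\frac{2880}{K^2}\le\frac{48}K.$$

Under the extra hypothesis, every function $f$ of the joint action has $o_i(f)\le\ell_i(f)/\alpha$. Hence $o_i(\bar G_i)\le\lambda_i/\alpha$, again by convexity and Lemma 1(c). Repeating the computation with $B_i$ in place of $L_i$ gives the bound $24(4+\log_2(1/\alpha))/K+48/K$. ∎

Let $E'$ be a second goal. We write $\bar q',\bar F',\bar G',D'$ for the objects constructed from it.

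**Proposition 3.** $\ \bar q(h_0)\,\bar q'(h_0)\le\mathbb P(E\cap E')+70/\sqrt K.$

*Proof.* Fix $h$. Draw the random sets for the two goals independently, apply Lemma 1(e) to each realization, and average. With Lemma 5(a), this gives
$$\mathbb E_x[\bar q(hx)\bar q'(hx)]\ge\mathbb E_x[\bar F\bar F']\ge\int\bar G(y)\bar G'(\mathbf 1-y)\,dy.$$
We have $\int\bar G=\mathbb E_x\bar F$ and $\int\bar G'=\mathbb E_x\bar F'$, and all values lie in $[0,1]$. Lemmas 3 and 5(a) therefore yield
$$\begin{aligned}\mathbb E_x[\bar q(hx)\bar q'(hx)]\ \ge\ &\bar q(h)\bar q'(h)-2\tau(D+D')\\&-\sqrt{2\mathcal W_L(\bar G)\operatorname{Var}\bar G'}-\sqrt{2\mathcal W_L(\bar G')\operatorname{Var}\bar G}.\end{aligned}$$
Jensen's inequality gives $\operatorname{Var}\bar G\le V$, so $\mathsf{Tot}(\operatorname{Var}\bar G)\le6$, and likewise for $\bar G'$. Sum over the first $t$ rounds, and use Cauchy–Schwarz and Proposition 2:
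$$\bar q(h_0)\bar q'(h_0)\le\mathbb E[\bar q(h_t)\bar q'(h_t)]+4\tau+2\sqrt{1152/K}.$$
The two error terms add up to at most $70/\sqrt K$. By Lemma 4(a), the expectation is at most $\mathbb E[\mathbb P(E\mid h_t)\,\mathbb P(E'\mid h_t)]$. By Lévy's zero–one law, this tends to $\mathbb P(E\cap E')$ as $t\to\infty$. ∎

### 4.4 Construction of Leader Strategies

We now replace prices by budgets.

**Lemma 7.** *Let $\delta,\theta\in(0,1]$, and suppose that $\beta=\theta\delta/3\le1/6$. Then $\pi_{\delta,k}(E)\le\bar q(h_0)+2\theta$ for $k=\tau^{-2}=4e^{2K/\beta}$.*

*Proof.* Since $\mathbf E|S|\le3\beta N$, Markov's inequality shows that $|S|\le\delta N$ with probability at least $1-\theta$. Values lie in $[0,1]$, so some set $S$ with $|S|\le\delta N$ has $q_S(h_0)\le\bar q(h_0)+\theta$.

Take a strategy with founders $S$ that is within $\theta$ of the infimum in Definition 3, and let $n$ be its random number of recruits. Follow it until it would exceed $k$ recruits, and let everyone play by default from then on. This is a $(\delta,k)$-strategy. Its probability of $E$ is at most the original strategy's expectation of $\mathbf 1_E+\mathbf 1_{n>k}$. Since $\mathbf 1_{n>k}\le\tau^2n$, this is at most $q_S(h_0)+\theta$. ∎

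*Proof of Theorem 1.* Suppose first that $m=2$. Take $\theta=\eta/8$, $\beta=\theta\delta/3$, and $K=(140/\eta)^2$. Lemma 7 and Proposition 3 give
$$\pi_{\delta,k}(E)\,\pi_{\delta,k}(E')\le\bar q(h_0)\bar q'(h_0)+4\theta\le\mathbb P(E\cap E')+\eta.$$
Here $k=4e^{48K/(\eta\delta)}\le e^{C/\delta}$ for a constant $C$ that depends only on $\eta$.

For general $m$, let $\delta'=\delta/m$ and $\eta'=\eta/m$. Let $k'$ be the two-goal budget for these parameters, and abbreviate $\pi_n=\pi_{n\delta',nk'}$. We claim that for all goals $E,E'$ and all $0\le n<m$,
$$\pi_{n+1}(E)\,\pi_{n+1}(E')\le\pi_n(E\cap E')+\eta'.\tag{7}$$

Fix a deterministic $(n\delta',nk')$-strategy $\sigma$. It defines a new game in which its current members have a single dummy action, and all other players keep their default distributions. A history of the new game determines a history of the original one, by filling in the actions that $\sigma$ selects. Goals pull back along this map, and their default probabilities in the new game are their probabilities under $\sigma$.

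Any $(\delta',k')$-strategy $\sigma'$ in the new game can be run in the original game by the union of the two coalitions. In each round, the players outside both coalitions draw first. Then $\sigma'$ selects actions for those of its members who are outside the coalition of $\sigma$, and finally $\sigma$ responds. The budgets add. The two-goal case, applied to the new game, now gives
$$\pi_{n+1}(E)\,\pi_{n+1}(E')\le{\Pr}_\sigma(E\cap E')+\eta'.$$
Taking the infimum over $\sigma$ proves (7).

Apply (7) for $n=0,\dots,m-2$, with $E=E_{n+1}$ and $E'=E_{n+2}\cap\dots\cap E_m$. Since $\pi_0=\mathbb P$, and $\pi_n$ is at most $1$ and nonincreasing in $n$, we obtain
$$\prod_j\pi_m(E_j)\le\mathbb P\Big(\bigcap_jE_j\Big)+(m-1)\eta'.$$
Finally, $mk'\le e^{C/\delta}$ for a constant $C$ that depends only on $m$ and $\eta$. ∎

*Proof of Theorem 2.* Apply Theorem 1 to the complements $E_j$ of the outcomes, with $\eta=(\varepsilon/2)^m$. Their intersection is empty, so some $j$ has $\pi_{\delta,k}(E_j)\le\varepsilon/2$. Some $(\delta,k)$-strategy then produces $O_j$ with probability at least $1-\varepsilon$.

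For the last statement, take $\delta=2C/\ln N$. If this exceeds $1$, make every player a founder. ∎

*Proof of Theorem 3.* Let $E$ be the complement of $O$. Averaging the upper bound in Lemma 1(e) over two independent copies of $(R,S)$ shows that $\operatorname{Var}\bar F\le\operatorname{Var}\bar G$ at every history.

Along the default play, let $M_t$ be the martingale that starts at $0$ and has increment $\bar F(x)-\mathbb E_x\bar F$ when $x$ is played at the current history. Then $\mathbb EM_t^2\le\mathsf{Tot}(\operatorname{Var}\bar G)$. By Lemma 5(a), every play satisfies
$$\bar q(h_0)\le\bar q(h_t)-M_t+2\tau\sum_{n<t}D(h_n).$$
Multiply by $\mathbf 1_O$ and take expectations. By Lemma 4(a) and Lévy's law, $\mathbb E[\mathbf 1_O\,\bar q(h_t)]\to0$. Proposition 2 therefore gives
$$\rho\,\bar q(h_0)\le\sqrt{24\,(6+\log_2(1/\alpha))/K}+2\tau.$$
Choose $K=C'\ln(2/\alpha)$, with $C'=C'(\rho,\varepsilon)$ so large that $K\ge60$ and $\bar q(h_0)\le\varepsilon/2$. Lemma 7 with $\theta=\varepsilon/8$ and $\beta=\theta\delta/3$ gives $\pi_{\delta,k}(E)<\varepsilon$, where $k=4e^{2K/\beta}\le(2/\alpha)^{C/\delta}$. ∎

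## 5 Examples

### 5.1 Advantages of Recruiting

We use the following theorem of Ajtai and Linial [1993]. There is $c_0>0$ such that, for all large $n$, some Boolean function of $n$ fair bits has this property: no rushing coalition of at most $c_0n/\ln^2n$ players obtains either value with probability above $0.6$.

This already shows that, for small $\varepsilon$, the total size in Theorem 2 is optimal up to a factor $O(\log N)$. Combining it with the lightest-bin protocol of Feige [1999] bounds the number of recruits from below.

**Proposition 4.** *There is $c>0$ such that, for every sufficiently small $\delta$ and infinitely many $N$, some finite-horizon game has the following properties. Every default move is deterministic or a fair bit. There are two outcomes, each of default probability at least $0.4$. No $(\delta,e^{c/\sqrt\delta})$-strategy produces either outcome with probability above $0.7$.*

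*Proof.* Let $n=\lfloor\exp\sqrt{c_0/(2\delta)}\rfloor$ and $N=2^tn$ for any $t\ge1$. Initially all players are active. While $M>n$ players are active, each of them picks one of two bins uniformly. The players in a least-loaded bin stay active, padded to $M/2$ players by a fixed rule. The last $n$ active players each draw a bit, and the Ajtai–Linial function of these bits is the outcome.

Consider a round with $M$ active players, of whom $g$ are non-members. By Hoeffding's inequality, both bins receive at least $g/2-M^{2/3}$ non-members, except with probability $2e^{-2M^{1/3}}$. When they do, the round increases the fraction of members among the active players by at most $2M^{-1/3}$.

Sum over $M=2n,4n,\dots$. For large $n$, the exceptional probabilities total at most $0.1$, and the increases total at most $8n^{-1/3}$. Each recruit adds at most $1/n$ to the fraction. With at most $\sqrt n$ recruits, and outside the exceptional events, the final fraction is therefore at most
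$$\delta+8n^{-1/3}+n^{-1/2}\le c_0/\ln^2n$$
for small $\delta$. Either outcome thus has probability at most $0.6+0.1$. Finally, $\sqrt n\ge e^{c/\sqrt\delta}$ for a suitable constant $c$. ∎

In these games every fixed coalition of $\delta N$ players fails. By Theorem 3, $\delta N$ suitable founders and a number of recruits independent of $N$ obtain whichever outcome the leader prefers, with probability $0.99$.

### 5.2 Necessity of the Assumptions

Members must be allowed to move last. If the outcome is the parity of $N$ fair bits and members commit first, then a single non-member makes it uniform. Chance moves must also be excluded, since one fair coin tossed by the environment could decide the outcome.

Finally, the leader cannot always choose the outcome in Theorem 2. Suppose that, in a single round, each of $N\ge2$ players vetoes with probability $1/N$. The goal that nobody vetoes has default probability at least $1/4$. A coalition of at most $N/2$ players cannot raise it above $e^{-1/2}$. The dependence on $\alpha$ in Theorem 3 therefore cannot be removed.

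## 6 Conclusion

We compared dynamic and fixed rushing coalitions in games with deterministic transitions and independently randomizing players. A fixed coalition of linear size can fail, yet any fixed fraction of the players can force an outcome once a bounded number of recruits is allowed. The bound holds for arbitrary finite action sets, unbounded plays, and Borel goals.

Two questions remain. For small constant error, the worst-case number of recruits lies between $e^{\Omega(1/\sqrt\delta)}$ and $e^{O(1/\delta)}$, and we have not determined the exponent. Our strategies are also defined through optimal values of exponentially many coalitions, and we do not know whether comparable strategies can be synthesized efficiently.

## A Omitted Proofs

*Proof (Lemma 1).* Consider sorting in one direction $i$. It preserves step functions and distributions, respects the pointwise order, and commutes with adding constants. This gives (b). Two parallel lines on which the function is pointwise ordered remain ordered, so monotonicity in the other directions is preserved. This gives (a).

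For (c), the minimum and maximum on each line in direction $i$ are unchanged. For $j\ne i$, the sorted version of $\min_{\{j\}}f$ does not depend on coordinate $j$ and lies below the sorted version of $f$. Hence $\int\min_{\{j\}}f$ does not decrease under sorting. In the same way, $\int\max_{\{j\}}f$ does not increase.

For (d) and (e), we use the one-dimensional rearrangement inequalities [Lorentz, 1953]. Sorting two functions in the same order does not increase $\int\psi(f-g)$ and does not decrease $\int fg$. Sorting them in opposite orders does not increase $\int fg$. Apply these facts line by line in each direction. Sorting $g$ decreasingly in every direction produces $g^*(\mathbf 1-y)$ almost everywhere, because reflecting one coordinate commutes with sorting another. ∎

*Proof (Lemma 2).* For a bit $a$, let $\partial_aG=(G-G^{\oplus a})/2$, where $G^{\oplus a}$ is $G$ evaluated with $a$ flipped. Its Fourier coefficients are $\hat G(T)\mathbf 1_{a\in T}$. Put $I_a=\mathbb E|\partial_aG|$. For $a\in B_i$,
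$$|G-G^{\oplus a}|\le(G-\min\nolimits_{\{i\}}G)+(G^{\oplus a}-\min\nolimits_{\{i\}}G),$$
so $I_a\le\lambda$.

The hypercontractive inequality [Bonami, 1970] states that $\sum_T3^{-|T|}\hat g(T)^2\le\|g\|_{4/3}^2$. For $g=\partial_aG$, the right side is at most $I_a^{3/2}$, and $\sum_T\hat g(T)^2\le I_a$. Splitting the sum at $|T|=\frac14\log_3(1/\lambda_0)$ gives
$$\sum_{T\ni a}\frac{\hat G(T)^2}{|T|}\le I_a\Big(\lambda_0^{1/4}+\frac{4\ln3}{\ln(1/\lambda_0)}\Big)\le\frac{6I_a}{\ln(1/\lambda_0)}.\tag{8}$$

It remains to sum the $I_a$. Let $\chi$ be nondecreasing on $[0,1)$, with values in an interval of length $\omega$. Flipping the $j$-th digit of a uniform argument changes $\chi$, in expected absolute value, by at most
$$2\int_0^{1-2^{-j}}\big(\chi(z+2^{-j})-\chi(z)\big)\,dz\le2^{1-j}\omega.$$
Fix all coordinates other than $i$, and let $\phi$ be the resulting function of $y_i$. By monotonicity,
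$$\phi(1/2)-\phi(0)\le2\Big(\int\phi-\phi(0)\Big).$$
The digits of $v_i$ matter only when $b_i=0$. Hence the $j$-th digit of $v_i$ has $I_a\le2^{-j}\lambda$. Including $b_i$, we obtain $\sum_{a\in L_i}I_a\le2\lambda$.

Similarly, the $j$-th digit of $u_i$ has $I_a\le\min\{\lambda,\,2^{-j-1}o_i(G)\}$. If $o_i(G)\le\lambda/\alpha$, these bounds sum to at most $(2+\log_2(1/\alpha))\lambda$. Summing (8) over $L_i$, and then over $B_i$, proves the two claims. ∎

*Proof (Lemma 3).* The map $y\mapsto\mathbf 1-y$ is realized by complementing all bits and exchanging $u_i$ with $v_i$ for every $i$. Let $T^\dagger$ be the image of a set $T$ under this exchange. The coefficient of $G'(\mathbf 1-y)$ at $T$ is then $\pm\hat G'(T^\dagger)$. By Parseval's identity, the covariance of the two functions is at least
$$-\sum_{T\ne\emptyset}|\hat G(T)|\,|\hat G'(T^\dagger)|.$$
For every $T$, we have $|T\cap L|+|T^\dagger\cap L|\ge|T|$. So at least one of $T$ and $T^\dagger$ has at least half of its elements in $L$. The sets $T\neq\emptyset$ with this property satisfy $\sum\hat G(T)^2\le2\mathcal W_L(G)$. The remaining ones satisfy $\sum\hat G'(T^\dagger)^2\le2\mathcal W_L(G')$. Apply Cauchy–Schwarz to each of the two parts. ∎

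*Proof (Lemma 4).* For (a), the leader recruits nobody and uses her seed to draw default actions for the members.

For (b), a leader with founders $S\cup\{i\}$ can imitate any strategy with founders $S$, by drawing default actions for $i$ until that strategy recruits $i$. Conversely, a leader with founders $S$ can recruit $i$ immediately, at cost at most $\tau^2$.

For (c), she recruits $H\setminus S$ and draws default actions for the members outside $R\cup H$. After seeing all actions outside $R\cup H$, she selects the remaining ones to minimize $q_S^h$. From the resulting history she follows a nearly optimal strategy with founders $S\cup H$. By (b), $q_{S\cup H}\le q_S$. Letting the error of the continuation tend to zero proves the inequality. ∎
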